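# Packing and Covering with Integral Feasible Flows Using Few Arc Changes

Claude

*Autonomous unpublished manuscript*

**Short title:** Flow Packings with Few Changes

**Key words:** Network flows, packing and covering, shortest augmenting cycles, Birkhoff–von Neumann decomposition, preemptions

## Abstract

We study the packing and covering problems defined by the integral feasible flows of an integral supply-demand network with $n$ nodes and $m$ arcs. Whenever an optimum exists, a strongly polynomial algorithm finds one whose flows are affinely independent and can be run through, one after another, with only $O(m^{3/2}\log m)$ unit changes of arc values in total. For assignment networks $O(n\sqrt m\log n)$ changes suffice. Both bounds are best possible in the worst case, apart from the logarithm. A variant, which gives up affine independence and allows more changes, lists all its changes in $O(mn^{2/3}\log n)$ operations once the optimum value and an aggregate flow are known.

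## 1. Introduction

Let $G=(V,E,a,c)$ be a directed network with integral net supplies $a_v$ and nonnegative integral capacities $c_e$. Put $n=|V|$ and $m=|E|$, and assume that there are no loops, parallel arcs or isolated nodes. A *feasible flow* is a vector $x$ with
$$x(\delta^+(v))-x(\delta^-(v))=a_v\quad(v\in V),\qquad 0\le x\le c,$$
where $\delta^+(v)$ and $\delta^-(v)$ are the sets of arcs leaving and entering $v$. We write $kG$ for $(V,E,ka,kc)$. We call $G$ an *assignment network* if every $a_v$ is $\pm1$ and every arc runs from a node of supply $1$ to a node of supply $-1$. Its integral feasible flows are then perfect matchings.

Let the rows of $A$ be the integral feasible flows of $G$, and let $w\ge0$ be integral. The packing and covering problems are
$$P(A,w):\quad \max\{\mathbf 1\cdot y:\ yA\le w,\ y\ge0\text{ integral}\},$$
$$C(A,w):\quad \min\{\mathbf 1\cdot y:\ yA\ge w,\ y\ge0\text{ integral}\}.$$
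We assume throughout that the problem at hand has a finite, positive optimum.

Answering a question of Weinberger [16], Bixby, Marcotte and Trotter [3] showed that both problems can be solved in polynomial time. Their Algorithm DECOMP produces at most $2m$ flows, each by a network flow computation, and so describes a solution by $O(m^2)$ numbers. Gijswijt and Regts [7] later proved that the flows can be chosen affinely independent, which settles how many are needed in the worst case.

Here we determine how much the flows must differ from one another. A *schedule* is a list $(p_1,z^1),\dots,(p_j,z^j)$ of integral feasible flows $z^i$ with positive integral multiplicities $p_i$. Its *variation* is
$$\sum_{i<j}\|z^{i+1}-z^i\|_1 .$$
This is the number of unit changes made when the flows are put into operation in turn. It also bounds the space needed to write the solution down, beyond the first flow and the multiplicities.

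For assignment networks, Gonzalez and Sahni [9] move from one matching to the next along augmenting paths. This takes $O(m^2)$ time and gives variation $O(mn)$, and the same reasoning applies to general networks. We know of no better general bound on the variation. Faster methods for listing the matchings are due to Gabow and Kariv [6], with time $O(mn\log K)$ for multiplicities up to $K$, and to Goel, Kapralov and Khanna [8], with expected time $O(mn\log^2n)$.

In Section 2 we strengthen the theorem of [3] as follows.

1. In strongly polynomial time one can find an optimal schedule of affinely independent flows with variation $O(m^{3/2}\log m)$. For assignment networks the variation is $O(n\sqrt m\log n)$.
2. At every density there are assignment networks in which every optimal schedule has variation $\Omega(n\sqrt m)$. For sparse networks this is $\Omega(m^{3/2})$.
3. If affine independence is not required, variation $O(m\sqrt n\log n)$ is attainable in every network. Alternatively, a schedule and all its changes can be written out in $O(mn^{2/3}\log n)$ operations, once the optimum value and an aggregate flow are known.

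For dense networks other than assignment networks, a gap remains between $n\sqrt m$ and $m\sqrt n$. Section 3 gives consequences for doubly stochastic matrices, open shop scheduling and matchings under edge deletions.

## 2. Solution of $P(A,w)$, $C(A,w)$ with few changes

We begin with the reduction used in [3]. The optimum of $P(A,w)$ is the largest integer $k$ for which $kG$ has an integral feasible flow $x\le w$. The optimum of $C(A,w)$ is the least $k$ for which it has one with $x\ge w$. We call $x$ an *aggregate flow*. The pair $(x,k)$ can be found in strongly polynomial time by Megiddo's parametric search [12]. If $U\ge2$ bounds the absolute values of the data, it can also be found in time $m^{1+o(1)}\log^2U$, by binary search with the maximum flow algorithm of [4]. What remains is to find a *schedule for* $(x,k)$, that is, one with $\sum p_i=k$ and $\sum p_iz^i=x$.

A *rounding* of $x/k$ is an integral vector $z$ with net supplies $a$ and $\lfloor x/k\rfloor\le z\le\lceil x/k\rceil$. Every rounding is feasible in $G$. An arc $e$ is *free* if $k$ does not divide $x_e$. Let $\nu$ be the cyclomatic number of the set of free arcs, that is, the dimension of the space of circulations on them. A rounding $z$ gives each free arc a *residual direction*: the arc keeps its direction if $z_e=\lfloor x_e/k\rfloor$, and is reversed otherwise. For a directed cycle $C$ in this orientation, $\chi^C\in\{0,\pm1\}^E$ denotes the unit circulation around $C$. Then $z+\chi^C$ is again a rounding.

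We use one standard subroutine. Given a vector lying between lower and upper bounds, call an arc *tight* if its value equals one of its bounds. To *cancel* on an arc set $F$ is to add circulations on the non-tight arcs of $F$, respecting the bounds, until those arcs form a forest. One inserts the arcs into a forest one at a time. Whenever a cycle closes, one pushes flow around it until an arc becomes tight, and drops the tight arcs. With dynamic trees this takes $O(|F|\log n)$ operations [10, 14].

Cancelling on the free arcs of $x$, with bounds $k\lfloor x/k\rfloor$ and $k\lceil x/k\rceil$, makes every arc tight, since all net supplies are multiples of $k$. Division by $k$ then gives a rounding.

The following algorithm is the peeling method of [3, 9], with each new flow obtained from the old one along a *shortest* cycle. Our contribution is the analysis of this rule.

**Algorithm SWITCH:**

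*Input:* An integral feasible flow $x$ in $kG$, where $k\ge1$.

*Output:* A schedule for $(x,k)$.

- **Step 0:** Let $F$ be the set of free arcs and $z$ a rounding of $x/k$. Set $\kappa\leftarrow k$ and $d\leftarrow x-kz$.
- **Step 1:** Set $p\leftarrow\kappa-\max_e|d_e|$. If $p>0$, append $(p,z)$ to the schedule. Set $\kappa\leftarrow\kappa-p$. If $\kappa=0$, stop.
- **Step 2:** Choose $e$ with $|d_e|=\kappa$. Among the arcs of $F$, in their residual directions, find a directed cycle $C$ through $e$ with as few arcs as possible.
- **Step 3:** Set $z\leftarrow z+\chi^C$, $d\leftarrow d-\kappa\chi^C$ and $F\leftarrow F\setminus\{e\}$. Go to Step 1. □

The following statements hold after each step.

(a) The vector $z$ is a rounding of $x/k$.

(b) With sums taken over the pairs listed so far, $x=\sum p_iz^i+\kappa z+d$ and $k=\sum p_i+\kappa$.

(c) The vector $d$ is an integral circulation that vanishes outside $F$. Each arc of $F$ carries between $0$ and $\kappa$ units of $d$ in its residual direction.

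They are clear after Step 0 and are preserved by Step 1. By (c), the arc chosen in Step 2 belongs to $F$ and lies on a directed cycle. In Step 3 an arc $f$ of $C$ is reversed, and then carries $\kappa-|d_f|$ units in its new direction, where $d_f$ is the old value. For $f=e$ this amount is zero. Thus (a)–(c) persist. At termination $\kappa=0$ and $d=0$, so the output is a schedule for $(x,k)$.

Each execution of Step 3 removes from $F$ an arc lying on a cycle. There are therefore at most $\nu$ executions, and at most $\nu+1$ flows are listed. With breadth-first search in Step 2 the algorithm takes $O(m^2)$ operations. For each listed flow except the last, there is an arc on which all later flows agree with one another and differ from it. Hence the flows are affinely independent.

The variation is at most the total length of the cycles $C$. To bound this length we study a question about matchings. Let
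$$B_0\supseteq B_1\supseteq\dots\supseteq B_r\qquad(r\ge1)$$
be simple bipartite graphs with the same vertex classes $I$ and $J$, where $|I|=|J|=N$. Suppose that $B_r$ has a perfect matching. For $1\le i\le r$, let $M_i$ be a perfect matching of $B_{i-1}$ with exactly one edge outside $B_i$, and put
$$L_i=\min\{|M_i\setminus M| : M\text{ a perfect matching of }B_i\}. \tag{1}$$

For a set $H\subseteq I\cup J$, say that $H$ *detects* the index $i$ if there is $S\subseteq H$ such that $B_{i-1}-S$ has a perfect matching and $B_i-S$ has none. We shall show that a small set detects few indices, whereas a small random set is likely to detect any given index with large $L_i$.

Several familiar ideas enter. Matchings are encoded by generic matrices and their inverses, as in Edmonds [5] and Rabin and Vazirani [13]. Kratsch and Wahlström [11] used such representations to control the connectivity among a few terminals. Sampling vertices in order to meet long paths appears in Ullman and Yannakakis [15].

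Let $Z_i$ be the $I\times J$ matrix with a separate indeterminate for each edge of $B_i$ and zeros elsewhere. The rank of any submatrix is the size of a largest matching in the corresponding subgraph [5]. In particular, every $Z_i$ is invertible.

Fix $H$, and let $X$ be a matrix of new indeterminates indexed by $(H\cap J)\times(H\cap I)$. Let $\mathfrak p_i\subseteq\mathbb Q[X]$ consist of the polynomials that vanish when $X$ is replaced by the corresponding submatrix of $Z_i^{-1}$. This is the kernel of a homomorphism into a field, and so is a prime ideal.

Setting the indeterminates of the deleted edges to zero sends $\det Z_{i-1}$ to $\det Z_i\ne0$. It therefore defines a ring homomorphism
$$\mathbb Q[Z_{i-1},1/\det Z_{i-1}]\longrightarrow\mathbb Q[Z_i,1/\det Z_i]$$
that takes $Z_{i-1}^{-1}$ to $Z_i^{-1}$. Consequently $\mathfrak p_{i-1}\subseteq\mathfrak p_i$.

Now let $S\subseteq H$ have equally many vertices in $I$ and $J$. By Jacobi's identity, the minor of $Z_i^{-1}$ with rows $S\cap J$ and columns $S\cap I$ equals
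$$\pm\det Z_i[I\setminus S,\,J\setminus S]\,/\det Z_i .$$
So the corresponding minor of $X$ lies in $\mathfrak p_i$ exactly when $B_i-S$ has no perfect matching. If $H$ detects $i$, it follows that $\mathfrak p_{i-1}\ne\mathfrak p_i$. But a chain of prime ideals in a polynomial ring over a field has at most as many strict inclusions as there are variables [1, Chapter 11]. We have proved

**Lemma 1:** *A set $H$ detects at most $|H\cap I|\cdot|H\cap J|$ indices.* □

Next let $H$ contain each vertex independently with probability $\pi$. Fix an index $i$ and an integer $\ell\ge1$ with $L_i>4\ell$. We estimate the probability that $H$ fails to detect $i$.

Write $B=B_i$ and $Z=Z_i$. Let $st$, with $s\in I$ and $t\in J$, be the edge of $M_i$ outside $B$, and put $M=M_i\setminus\{st\}$. Direct the edges of $M$ from $J$ to $I$. Direct the other edges of $B$ from $I$ to $J$, and call them *forward*. Augmenting $M$ along a directed $s$–$t$ path with $j$ forward edges gives a perfect matching of $B$ that omits exactly $j$ edges of $M_i$. Thus every such path has more than $4\ell$ forward edges.

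For $0\le j\le2\ell$, let $I_j\subseteq I$ and $J_j\subseteq J$ consist of the vertices reachable from $s$ using at most $j$ forward edges. Let $I'\subseteq I$ and $J'\subseteq J$ consist of the vertices from which $t$ is reachable using at most $2\ell$ forward edges. Then
$$I_{2\ell}\cap I'=\emptyset,\qquad J_{2\ell}\cap J'=\emptyset. \tag{2}$$
In particular $t\notin J_j$, so $M$ matches $J_j$ with $I_j\setminus\{s\}$. For $1\le j\le 2\ell$, put $Y_j=J_j\setminus J_{j-1}$.

We work with row vectors indexed by $J$, over the field of rational functions in the entries of $Z$, and identify a vertex of $J$ with its unit vector. Let $R$ be the span of the rows of $Z$ indexed by $I_{2\ell}\setminus\{s\}$. The rows indexed by $I_{j-1}\setminus\{s\}$ are supported on $J_j$. On the columns $J_{j-1}$ they form a square matrix that is invertible, because it contains a perfect matching. Hence
$$J_{j-1}\subseteq R+\operatorname{span}Y_j\qquad(1\le j\le2\ell). \tag{3}$$
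Moreover, row $s$ of $Z$ lies in the span of $Y_1$.

The sets $Y_j$ are disjoint, so we may choose $j_0$ with $\ell<j_0\le2\ell$ and $|Y_{j_0}|\le N/\ell$. For $0\le j\le j_0$ put
$$R_j=R+\operatorname{span}\bigl(H\cap(Y_{j+1}\cup\dots\cup Y_{j_0})\bigr).$$
For $j\ge1$ let $\rho_j$ be the rank of $Y_j$ modulo $R_j$. Let $\rho_0\in\{0,1\}$ be the rank of row $s$ modulo $R_0$.

Reveal $H$ one layer at a time, beginning with $Y_{j_0}$ and moving towards $s$. Just before $Y_j$ is revealed, choose $\rho_j$ of its members that span it modulo $R_j$. Those chosen members that fall outside $H$ span $Y_j$ modulo $R_{j-1}$. By (3) they also span $Y_{j-1}$ modulo $R_{j-1}$, or row $s$ when $j=1$. Therefore $\mathbf E\rho_{j-1}\le(1-\pi)\mathbf E\rho_j$, and
$$\Pr[\rho_0=1]\le(N/\ell)(1-\pi)^\ell .$$

The same argument applies from $t$, with rows and columns interchanged. Except with probability at most $2(N/\ell)(1-\pi)^\ell$, we thus have both of the following relations.

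(d) Row $s$ is a linear combination of the rows in $I_{2\ell}\setminus\{s\}$ and the unit rows of the vertices in $H\cap J_{2\ell}$.

(e) Column $t$ is a linear combination of the columns in $J'\setminus\{t\}$ and the unit columns of the vertices in $H\cap I'$.

We claim that $H$ then detects $i$. Border $Z$ with all these unit rows and columns, placing zeros in the new corner. The resulting matrix $Z^+$ represents the graph $B^+$ obtained by attaching a new pendant vertex to each member of $H\cap(J_{2\ell}\cup I')$. Ranks still equal matching numbers, since different perfect matchings of a square submatrix still give different monomials.

By (2), the new columns vanish on the rows used in (d), and the new rows vanish on the columns used in (e). Both relations therefore hold in $Z^+$. Deleting row $s$ and then column $t$ leaves its rank unchanged, so $B^+$ and $B^+-s-t$ have largest matchings of the same size.

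Augment $M$ to a largest matching of $B^+-s-t$. This matching covers every original vertex except $s$ and $t$. Let $S\subseteq H$ be the set of original vertices that it matches to pendant vertices. Then $B-S-s-t$ has a perfect matching, and adding $st$ gives one of $B_{i-1}-S$. If $B-S$ had a perfect matching, then adding the pendant edges at $S$ would give a matching of $B^+$ with one edge more than the maximum. So $B-S$ has none, which proves the claim and with it

**Lemma 2:** *If $\ell\ge1$ is an integer and $L_i>4\ell$, the random set $H$ fails to detect $i$ with probability at most $2(N/\ell)(1-\pi)^\ell$.* □

To combine the lemmas, let $q(\ell)$ be the number of indices with $L_i>4\ell$, and put
$$\Lambda=\ln(4\sqrt r)>1,\qquad \ell_0=\lceil N\Lambda/\sqrt r\,\rceil .$$
For $\ell\ge\ell_0$ take $\pi=\min\{1,\Lambda/\ell\}$. Since $N/\ell\le\sqrt r$, the failure probability in Lemma 2 is at most $2\sqrt r\,e^{-\Lambda}=1/2$. The expected number of detected indices is thus at least $q(\ell)/2$. By Lemma 1 it is at most $(\pi N)^2$. Hence
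$$q(\ell)\le2(N\Lambda/\ell)^2\qquad(\ell\ge\ell_0).$$
For smaller $\ell$ we use $q(\ell)\le r$. It follows that
$$\sum_iL_i\le4\sum_{\ell\ge0}q(\ell)\le4\Bigl(r\ell_0+\frac{4N^2\Lambda^2}{\ell_0}\Bigr)\le4\bigl(r+5N\Lambda\sqrt r\bigr).$$
At least one edge is deleted at each index, so $r\le N^2$ and $r\le N\Lambda\sqrt r$. This yields the

**Proposition:** *The numbers defined in (1) satisfy $L_1+\dots+L_r\le12N\sqrt r\,\ln(16r)$.* □

We return to Algorithm SWITCH. Let $F_0$ be the initial set of free arcs. Let $e_i$ and $C_i$, for $1\le i\le r$, be the arcs and cycles chosen in Step 2, where $r\le\nu$. We may assume $r\ge1$. Let $\mathcal Z_i$ be the set of roundings that agree on $e_1,\dots,e_i$ with the values these arcs had when they left $F$.

The vector $z$ just before the $i$th execution of Step 3 lies in $\mathcal Z_{i-1}$. For any $z'\in\mathcal Z_i$, the difference $z'-z$ is a circulation on the current set $F$ that follows the residual directions and uses $e_i$. It contains a directed cycle through $e_i$. Since $C_i$ is shortest,
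$$|C_i|\le\|z'-z\|_1\qquad\text{for all }z'\in\mathcal Z_i. \tag{4}$$

We now express roundings as matchings. An orientation of $F_0$ corresponds to a vector $\zeta\in\{0,1\}^{F_0}$, with $\zeta_e=1$ on the reversed arcs. The in-degree of $v$ in this orientation is $|\delta^-(v)\cap F_0|$ plus the net outflow of $\zeta$ at $v$. Thus the roundings $\lfloor x/k\rfloor+\zeta$ correspond exactly to the orientations with certain prescribed in-degrees $b_v$.

Take $I=F_0$, and let $J$ contain $b_v$ copies of each node $v$. In $B_0$, join each arc to all copies of its two ends. A perfect matching represents the orientation in which each arc points to the node it is matched with, and every rounding is represented in this way. Obtain $B_i$ from $B_{i-1}$ by deleting the edges from $e_i$ to the copies of the node it pointed to just before it left $F$. The perfect matchings of $B_i$ represent precisely the members of $\mathcal Z_i$, a nonempty set.

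Let $M_i$ represent $z$ just before the $i$th execution of Step 3. It is a perfect matching of $B_{i-1}$ with exactly one edge outside $B_i$. An arc on which two roundings differ has different partners in any matchings representing them. So (4) gives $|C_i|\le L_i$, and the Proposition gives
$$\sum_i|C_i|\le12\,|F_0|\sqrt\nu\,\ln(16\nu). \tag{5}$$

For an assignment network there is a smaller representation. Let $B_0$ consist of the arcs with $x_e>0$, so that $N=n/2$ and the perfect matchings of $B_0$ are the roundings themselves. If $e_i$ leaves $F$ with value $0$, delete it. If it leaves with value $1$, delete all other arcs with the same tail. In either case exactly one edge of the preceding matching is deleted, and the perfect matchings of $B_i$ form $\mathcal Z_i$. Now (4) gives $|C_i|\le2L_i$, so (5) holds with $n$ in place of $|F_0|$. We have established

**Theorem 1:** *Given an integral feasible flow $x$ in $kG$, Algorithm SWITCH finds a schedule for $(x,k)$ in $O(m^2)$ arithmetic operations. The schedule consists of at most $\nu+1$ affinely independent roundings of $x/k$. Its variation is $O(m^{3/2}\log m)$, and is $O(n\sqrt m\log n)$ if $G$ is an assignment network. Hence optimal solutions of $P(A,w)$ and $C(A,w)$ with these properties can be found in strongly polynomial time.* □

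To see that little more is possible, take integers $h\ge2$ and $1\le g\le h$. From a node $s$ draw $h$ otherwise disjoint paths of $2g$ edges each, ending at $u_1,\dots,u_h$. From another node $t$ draw $h$ further such paths, ending at $v_1,\dots,v_h$. Add all edges $u_iv_j$. The graph is bipartite, with $s$ and $t$ in opposite classes. Regard it as an assignment network with unit capacities, so that
$$n=4gh+2,\qquad m=4gh+h^2,\qquad n\sqrt m=\Theta(gh^2).$$

A perfect matching matches $s$ into some path $i$ and $t$ into some path $j$. All its other edges are then forced, and its only edge between the two families of paths is $u_iv_j$. There are thus exactly $h^2$ perfect matchings, each having an edge that belongs to no other. Any two differ on at least two entire paths, and so on at least $4g$ arcs.

Let $w$ be the sum of all these matchings. The constraints on the arcs $u_iv_j$ read $y\le\mathbf 1$ in $P(A,w)$ and $y\ge\mathbf 1$ in $C(A,w)$. In both problems $y=\mathbf 1$ is therefore the unique optimum, and an optimal schedule must visit every matching. This gives

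**Theorem 2:** *In these networks every optimal schedule for $P(A,w)$ or $C(A,w)$ has variation at least $4g(h^2-1)=\Omega(n\sqrt m)$. For $g=h$ this is $\Omega(m^{3/2})$.* □

As $g$ decreases from $h$ to $1$, the number of arcs ranges from order $n$ to order $n^2$.

Estimate (5) also leads to a faster algorithm. We first divide $(x,k)$ into parts of small cyclomatic number, and then apply SWITCH to each part. The division is a weighted halving along cycles, in the spirit of [6]. The fact that the cyclomatic numbers add up correctly is the dimension argument of [7].

A *piece* is a pair $(x,k)$ with $x$ an integral feasible flow in $kG$. Let $F$ be its set of free arcs and $\nu$ their cyclomatic number, and suppose $\nu\ge\nu_0:=2244$. If $k$ is odd, find a rounding $z$ and split the piece into $(z,1)$ and $(x-z,k-1)$.

Suppose instead that $k$ is even. We first find, in linear time, disjoint sets $F_1,F_2\subseteq F$, each of cyclomatic number at least $\nu/\nu_0$. For this purpose $F$ may be taken to be connected, since identifying one node from each component changes no cycles. Choose a spanning tree, and attach each of the $2\nu$ ends of the non-tree arcs to it as a marked leaf.

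Put $\beta=\lceil\nu/16\rceil$. Working upward from the leaves, gather the branches at each node one at a time, and cut off the gathered subtree whenever it holds at least $\beta$ marks. This divides the tree into at most $33$ arc-disjoint subtrees, each with fewer than $2\beta$ marks. Each non-tree arc joins one of at most $561$ unordered pairs of subtrees, where the two may coincide.

Let $F_1$ consist of the pair joined by the most non-tree arcs, together with those arcs. At most $4\beta\le\nu/2$ non-tree arcs have a mark in this pair. Discard them, and choose $F_2$ in the same way from the other subtrees. Both sets have cyclomatic number at least $\nu/1122-1\ge\nu/\nu_0$.

For $e\in F$, let $\sigma_e$ be the distance from $x_e$ to the nearest multiple of $k$. For a circulation $f$ on $F$ with $-\sigma\le f\le\sigma$, put $x^\pm=(x\pm f)/2$. These vectors have net supplies $(k/2)a$, and they lie between $(k/2)\lfloor x/k\rfloor$ and $(k/2)\lceil x/k\rceil$. If $e$ is tight for $f$, then both $x^+_e$ and $x^-_e$ are integers, and at least one is a multiple of $k/2$.

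Starting with $f=0$, cancel separately on $F_1$ and on $F_2$. Extend the non-tight arcs of $F_i$ to a maximal forest in $F_i$, and let $T_i$ be the rest of $F_i$. Then $T_i$ consists of at least $\nu/\nu_0$ tight arcs. Removing any $j$ of them from $F$ disconnects nothing, and so lowers the cyclomatic number by $j$.

We may negate $f$ on $F_1$ or on $F_2$ independently. Do this so that $x^+$ is a multiple of $k/2$ on at least half of $T_1$, and $x^-$ is a multiple of $k/2$ on at least half of $T_2$. Finally cancel on all of $F$, which does not alter tight arcs. The non-tight arcs now form a forest and the net supplies are integral, so $x^+$ and $x^-$ are integral. Split the piece into $(x^+,k/2)$ and $(x^-,k/2)$.

The arcs that are free in both halves are non-tight and contain no cycle. The two circulation spaces therefore meet only in zero. Together with the choice of signs, this shows that the cyclomatic numbers of the halves satisfy
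$$\nu^++\nu^-\le\nu,\qquad \nu^\pm\le(1-\gamma)\nu,\qquad\text{where }\gamma=1/(2\nu_0). \tag{6}$$
For either parity of $k$, the split involves only the free arcs and takes $O(|F|\log n)$ operations. Every free arc of a part is free in the parent, and every rounding for a part is a rounding for the parent.

Now fix $\tau$ with $1\le\tau\le n$, and split recursively until every piece has $\nu\le\max\{\tau,\nu_0\}$. By (6), the recursion has depth $O(\log n)$. Also, the cyclomatic numbers sum to at most $m$ over any family of pieces in which none descends from another.

The evenly split pieces with $\tau(1-\gamma)^{-j}<\nu\le\tau(1-\gamma)^{-j-1}$ form such a family, so there are at most $(1-\gamma)^jm/\tau$ of them. An odd split occurs only at the root or directly after an even split. Hence there are $O(m/\tau)$ pieces in all. Since $|F|\le\nu+n$ for each piece,
$$\sum_{\text{pieces}}|F|=O(m\log n+mn/\tau). \tag{7}$$

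Apply SWITCH to each final piece. Such a piece has $O(n)$ free arcs, so by (5) its cycles have total length $O(n\sqrt\tau\log n)$.

To find these cycles quickly, note that initially $F$ is exactly the support of the circulation $d$. It has no node of degree one. Along a chain of nodes of degree two, the residual arcs point the same way and carry equal amounts of $d$. A cycle uses all of a chain or none of it. Once one arc of a chain leaves $F$, the others have $d=0$ and lie on no cycle.

We may therefore replace each maximal chain by one arc whose length is the number of arcs in the chain. A component that is a single cycle becomes a loop. At most $3\nu=O(\tau)$ arcs remain, and Dijkstra's algorithm performs Step 2 in $O(\tau\log n)$ operations. Including Step 0 and the listing of the original arcs of every cycle, a final piece costs $O((\tau^2+n\sqrt\tau)\log n)$ operations.

Concatenate the schedules in depth-first order, keeping the current flow in one array. On entering a piece, overwrite the entries of the arcs that are free in its parent but not in the piece itself. At a final piece, also overwrite its free arcs with the first rounding. The number of these writes is bounded as in (7), and they account for all changes between final pieces. Adding the costs of splitting, of the final pieces and of the writes, we obtain

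**Theorem 3:** *Given an integral feasible flow $x$ in $kG$ and a number $1\le\tau\le n$, one can find a schedule for $(x,k)$ with $m+O(m/\tau)$ flows and variation $O(mn\tau^{-1/2}\log n)$. Its first flow, its multiplicities and all its arc changes are listed in*
$$O\bigl((m\tau+mn\tau^{-1/2})\log n\bigr)$$
*arithmetic operations.* □

The choice $\tau=n$ gives variation $O(m\sqrt n\log n)$ in $O(mn\log n)$ operations. The choice $\tau=n^{2/3}$ makes both quantities $O(mn^{2/3}\log n)$. Including the computation of $(x,k)$, the problems $P(A,w)$ and $C(A,w)$ are then solved deterministically, with all changes listed, in time
$$O(mn^{2/3}\log n)+m^{1+o(1)}\log^2U .$$

The uncapacitated packing problem of [3], in which the rows of $A$ are the *minimal* integral feasible flows, is covered as well. First remove all flow around directed cycles from the aggregate flow $x$, which takes $O(m\log n)$ operations [14]. Every rounding of $x/k$ then has acyclic support, and is therefore minimal.

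## 3. Related applications

Algorithm SWITCH uses the integrality of $x$ only to make $d$ and the multiplicities integral. It applies to a real feasible flow with $k=1$, the free arcs being those with fractional values. Consequently an $N\times N$ doubly stochastic matrix with $m$ nonzero entries is a convex combination of affinely independent permutation matrices that can be ordered so that $O(N\sqrt m\log N)$ entries change in total. This is always $O(N^2\log N)$, whereas bounding each augmentation by its greatest possible length gives $O(N^3)$ for a dense matrix.

Next consider the preemptive open shop problem of [9]. Suppose that there are $N$ jobs and machines altogether and $m$ operations of positive length, with at least one for each job and each machine. Let $Q$ be the matrix of processing times and $k$ its largest row or column sum, which is a lower bound on the makespan. Choose nonnegative diagonal matrices $D_1,D_2$ so that every row and column of
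$$\begin{pmatrix}Q&D_1\\ D_2&Q^{\mathsf T}\end{pmatrix}$$
sums to $k$. Decompose this matrix by SWITCH and restrict each matching to the block $Q$. The result is a shop schedule of length $k$. Each preemption corresponds to an edge leaving the matching, so the minimum makespan is attained with $O(N\sqrt m\log N)$ preemptions. For integral data they all occur at integral times.

As a bound in $N$ and $m$, this too is sharp up to the logarithm. Use the vector $w$ of Theorem 2 as processing times. Every job and machine has load $h^2$, so an optimal schedule runs a perfect matching at all times, and it must use all $h^2$ of them. At least $2g$ operations stop at each transition, and only $m$ of all these stops are completions. The number of preemptions is thus at least $2g(h^2-1)-m$, which is $\Omega(N\sqrt m)$ for $h\ge6$.

Finally, the Proposition places no restriction on how the deleted edges are chosen. Suppose an adversary deletes edges one at a time from a simple bipartite graph with $N$ vertices in each class, subject only to the continued existence of a perfect matching. Whenever a matched edge is deleted, repair the matching along a shortest augmenting path. Then the first $r\ge1$ repairs replace at most $12N\sqrt r\,\ln(16r)$ matching edges in total. Bernstein, Holm and Rotenberg [2] analysed the same rule when vertices arrive on one side, and obtained $O(\log^2N)$ amortized replacements. No polylogarithmic bound is possible under edge deletions. In the graph of Theorem 2 with $g=h$, repeatedly deleting the matched edge $u_iv_j$ forces $h^2-1$ repairs, each replacing $\Omega(\sqrt N)$ edges.
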